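\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[top=35mm, bottom=25mm, left=20mm, right=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\xb}{\overline x}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\setlist[enumerate]{label=(\textbf{\alph*}), font=\normalfont\bfseries, leftmargin=0.7cm}

\title{{\bf Quasar-Convex Optimization without Subgradients:\\ A Short Convergence Proof for Inexact High-Order Proximal-Point Methods}}
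\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabgani, Lara, and Ahookhosh proved that the inexact high-order proximal-point method (HiPPA) converges to the global minimizers of a quasar-convex function, and they derived linear and superlinear rates from assumed one-step recursions. This note gives a shorter proof of their results that uses only function values. We compare the new iterate with the minimizer and with a point on the segment leading to it. Global convergence then follows by taking an upper limit, with no Clarke calculus, Lipschitz continuity, or residual error bound. The comparison with the minimizer also proves the assumed recursion for regularization orders $p>2$. We further show that the recursion assumed for $p\le2$ always holds at $p=2$ and can fail for every $p\in(1,2)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

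Losses designed to resist corrupted data are often nonsmooth and nonconvex. Some of them nevertheless decrease at a controlled rate along every segment that ends at a minimizer. Kabgani, Lara, and Ahookhosh \cite{KLA} established this property for models of feature-alignment distillation and model stitching, and they proposed an inexact proximal method for such objectives. Both the function class and the accuracy test of their method are defined by inequalities between function values. Their convergence proof, however, passes through subgradients, and it needs extra hypotheses to do so. This suggests a question:

``{\it Can the convergence of the method be read off directly from the two defining inequalities?}''

The answer is yes. The first of the two inequalities is the following.

\begin{definition}[\textbf{(Strong) quasar-convexity}]\label{def:qcx}
Consider a proper function $h:\R^n\to\R\cup\{+\infty\}$ with convex domain, a minimizer $\xb$ of $h$, and constants $\kappa\in(0,1]$ and $\gamma\ge0$. The function $h$ is $(\kappa,\gamma)$-strongly quasar-convex with respect to $\xb$ if
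\begin{equation}\label{eq:qcx}
h(\lambda\xb+(1-\lambda)x)\le\kappa\lambda h(\xb)+(1-\kappa\lambda)h(x)-\lambda\left(1-\tfrac{\lambda}{2-\kappa}\right)\tfrac{\kappa\gamma}{2}\norm{x-\xb}^2
\end{equation}
whenever $x\in\dom h$ and $\lambda\in[0,1]$. The case $\gamma=0$ is called $\kappa$-quasar-convexity.
\end{definition}

The second inequality defines the method. Given $p>1$, $x^0\in\dom h$, parameters $\beta_k>0$, and tolerances $\eps_k\ge0$, inexact HiPPA \cite[Algorithm~1]{KLA} selects any $x^{k+1}\in\dom h$ that satisfies the \emph{model-value gap} condition
\begin{equation}\label{eq:hippa}
Q_{x^k,\beta_k}(x^{k+1})\le\inf_{y\in\R^n}Q_{x^k,\beta_k}(y)+\eps_k,
\qquad\text{where}\quad Q_{x,\beta}(y):=h(y)+\tfrac1{p\beta}\norm{y-x}^p.
\end{equation}
The main result of \cite{KLA} is the global convergence of this method (Theorem~25 there), together with its rates and complexity (Theorems~28 and~31). Our contributions are as follows:
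\begin{itemize}[leftmargin=*]
\item {\bf (Global convergence from function values)} We prove the global convergence theorem in a few lines from \eqref{eq:qcx} and \eqref{eq:hippa} (Lemma~\ref{lem:compare} and Theorem~\ref{thm:global}). The residual error bound and the Lipschitz continuity assumed in \cite{KLA} are not needed, and $\sum_k\eps_k<\infty$ is weakened to $\eps_k\to0$.
\item {\bf (Rates from the same lemma)} Lemma~\ref{lem:compare} also gives convergence of order $p-1$ for $p>2$ without the recursion assumed in \cite{KLA}, and it gives the rates for function values without Lipschitz continuity (Theorem~\ref{thm:rates}). For $p\le2$ we first recover the conditional statement of \cite{KLA}. We then verify its hypothesis for $p=2$ and for sharp minima, and show that it cannot be deleted for $p<2$ (Section~\ref{sec:linear}).
\end{itemize}
The complete proof of the three theorems of \cite{KLA} is contained in Sections~\ref{sec:growth}, \ref{sec:compare}, and~\ref{sec:conv}, and it relies on no cited result. The remaining sections are complements.

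\subsection{Related work}

{\bf Quasar-convex optimization.}
For the smooth theory, including quadratic growth, see Hinder, Sidford, and Sohoni \cite{HSS}. Exact proximal steps for nonsmooth quasar-convex functions were analyzed by de Brito, Lara, and Liu \cite{BLL} for $p=2$, and by Ahookhosh et al.\ \cite{ABKLY} for $p>1$. Brito, Lara, and Yuan \cite{BLY} treat inexact steps with $p=2$, but they measure the error by a subgradient residual, which \eqref{eq:hippa} does not control. The only earlier proof we know for \eqref{eq:hippa} on this class is that of \cite{KLA}. It shows that the steps vanish, converts model-value gaps into residuals through an assumed error bound, and passes to the limit by outer semicontinuity of the Clarke subdifferential. It then invokes the result of \cite{ABKLY} that Clarke critical points are minimizers, and treats the function values by a separate argument. We prove the convergence of the function values first, which makes all of these steps unnecessary.

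{\bf Proximal-point methods and comparison along segments.}
Testing a regularized model on the segment from the current iterate to a minimizer is a known device. Nesterov and Polyak \cite{NP} used it for the cubic Newton method on star-convex functions. For convex problems, it was used by Doikov and Nesterov \cite{DN} for tensor methods with model-value errors, and by Oikonomidis et al.\ \cite[Theorem~3.3]{OBLP} for the power proximal-point method. Inequality \eqref{eq:A} below is its quasar-convex version. Segment tests for exact quasar-convex proximal points appear in \cite[Propositions~15 and~17]{BLL}. The comparison with $\xb$ itself is recorded in \cite[Lemma~20]{KLA}, but is not used there to obtain rates; what we add is its linearized form \eqref{eq:B}. In the convex case, the relation between growth and the order of convergence goes back to Kort and Bertsekas \cite{KB} (see also \cite[Section~3.3]{OBLP}), and finite termination at sharp minima is treated by Ferris \cite{Ferris}.

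\section{Preliminaries and notation}\label{sec:prelim}

We use the Euclidean norm on $\R^n$ and write $\Nz:=\{0,1,2,\dots\}$. The set of minimizers of $h$ is $X^\star$, and its minimum value is $h^\star$. For a sequence $\{x^k\}_{k\in\Nz}$ in $\dom h$, the \emph{objective gap}, the \emph{distance to $\xb$}, and the \emph{step length} are
\[
g_k:=h(x^k)-h^\star,\qquad r_k:=\norm{x^k-\xb},\qquad d_k:=\norm{x^{k+1}-x^k}.
\]
With $c:=\frac{\kappa\gamma}{2(2-\kappa)}$, inequality \eqref{eq:qcx} reads
\begin{equation}\label{eq:qcx2}
h(\lambda\xb+(1-\lambda)x)-h^\star\le(1-\kappa\lambda)\bigl(h(x)-h^\star\bigr)-c\lambda(2-\kappa-\lambda)\norm{x-\xb}^2 .
\end{equation}

\subsection{A growth property of quasar-convexity}\label{sec:growth}

The following known fact \cite[Corollary~1]{HSS} is needed only for the rates. We include its proof.

\begin{fact}[\textbf{Quadratic growth}]\label{fact:growth}
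If $h$ satisfies Definition~\ref{def:qcx}, then $h(x)-h^\star\ge c\norm{x-\xb}^2$ for all $x\in\dom h$.
\end{fact}
\begin{proof}
Let $\lambda\in(0,1)$. The left-hand side of \eqref{eq:qcx2} is nonnegative, and $2-\kappa-\lambda\ge1-\kappa\lambda>0$ because $(1-\kappa)(1-\lambda)\ge0$. Hence $h(x)-h^\star\ge c\lambda\norm{x-\xb}^2$. Let $\lambda\uparrow1$.
\end{proof}

\section{Inexact high-order proximal-point algorithm}\label{sec:hippa}

The standing hypotheses are those of \cite{KLA}, and they are in force for the rest of the note.

\begin{assumption}[\textbf{Basic assumptions}]\label{ass:basic}
The function $h$ is lower semicontinuous and satisfies Definition~\ref{def:qcx} with some $\gamma\ge0$. The sequence $\{x^k\}_{k\in\Nz}$ satisfies \eqref{eq:hippa} with $p>1$ and $0<\beta_{\min}\le\beta_k\le\beta_{\max}<\infty$.
\end{assumption}

\subsection{Model-value gap and two comparisons}\label{sec:compare}

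In our notation, condition \eqref{eq:hippa} says that
\begin{equation}\label{eq:step}
g_{k+1}\le h(y)-h^\star+\frac{\norm{y-x^k}^p-d_k^p}{p\beta_k}+\eps_k,\qquad\forall\,y\in\R^n.
\end{equation}
We use two choices of $y$.

\begin{lemma}[\textbf{Comparison inequalities}]\label{lem:compare}
For all $k\in\Nz$ and $\lambda\in[0,1]$,
\begin{align}
g_{k+1}&\le(1-\kappa\lambda)g_k+\frac{(\lambda r_k)^p}{p\beta_{\min}}+\eps_k,\label{eq:A}\\
g_{k+1}&\le\frac{r_k^{p-1}r_{k+1}}{\beta_{\min}}+\eps_k.\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:A}, take $y=\lambda\xb+(1-\lambda)x^k$ in \eqref{eq:step}. Then $\norm{y-x^k}=\lambda r_k$, and $h(y)-h^\star\le(1-\kappa\lambda)g_k$ by \eqref{eq:qcx2}.

For \eqref{eq:B}, take $y=\xb$ in \eqref{eq:step}. The convexity of $t\mapsto t^p$ and the triangle inequality give
\[
r_k^p-d_k^p\le p\,r_k^{p-1}(r_k-d_k)\le p\,r_k^{p-1}r_{k+1}.\qedhere
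\]
\end{proof}

\subsection{Global convergence, rates, and complexity}\label{sec:conv}

In \eqref{eq:A}, the gain is of order $\lambda$ and the cost is of order $\lambda^p$. Since $p>1$, a positive objective gap cannot persist.

\begin{theorem}[\textbf{Global convergence}]\label{thm:global}
Suppose that $\{x^k\}_{k\in\Nz}$ is bounded and $\eps_k\to0$. Then $h(x^k)\to h^\star$, and all cluster points of the sequence lie in $X^\star$. In particular, $x^k\to\xb$ when $X^\star=\{\xb\}$.
\end{theorem}
\begin{proof}
Let $D:=\sup_kr_k$ and $\ell:=\limsup_kg_k$, which is finite by \eqref{eq:B}. Fix $\lambda\in(0,1]$. Taking upper limits in \eqref{eq:A} gives
\[
\ell\le(1-\kappa\lambda)\ell+\frac{(\lambda D)^p}{p\beta_{\min}},
\qquad\text{i.e.,}\qquad
\ell\le\frac{D^p}{\kappa p\beta_{\min}}\,\lambda^{p-1}.
\]
Letting $\lambda\downarrow0$ yields $\ell=0$, so $h(x^k)\to h^\star$. By lower semicontinuity, every cluster point is a minimizer. Finally, a bounded sequence with only one cluster point converges to it.
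\end{proof}

We turn to the rates, for which $\gamma>0$ and hence $c>0$. As in \cite{KLA}, we state them for a sequence with $x^k\to\xb$. This is automatic when $\sum_k\eps_k<\infty$. Indeed, \eqref{eq:A} with $\lambda=0$ bounds $g_k$, Fact~\ref{fact:growth} then bounds $r_k$ and gives $X^\star=\{\xb\}$, and Theorem~\ref{thm:global} applies.

\begin{theorem}[\textbf{Convergence rates}]\label{thm:rates}
Let $\gamma>0$ and $x^k\to\xb$.
\begin{enumerate}
\item\label{rates:a} Let $p\in(1,2]$, and suppose that, for some $\eta\in(0,1)$ and $C>0$,
\begin{equation}\label{eq:rec-lin}
r_{k+1}^2\le\eta r_k^2+C\eps_k\qquad\text{for all large }k.
\end{equation}
If $\eps_k\le E\rho^{2k}$ for all large $k$, where $E>0$ and $\rho\in(\sqrt\eta,1)$, then $r_k=\bigO(\rho^k)$ and $g_k=\bigO(\rho^{pk})$.
\item\label{rates:b} Let $p>2$. Then
\begin{equation}\label{eq:rec-sup}
r_{k+1}\le\frac{r_k^{p-1}}{c\beta_{\min}}+\sqrt{\frac{\eps_k}{c}},\qquad\forall\,k\in\Nz.
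\end{equation}
If $\sqrt{\eps_k}\le Mr_k^{p-1}$ for some $M>0$ and all large $k$, then $r_{k+1}\le Br_k^{p-1}$ for these $k$, where $B:=\frac1{c\beta_{\min}}+\frac M{\sqrt c}$. In this case $g_{k+1}=\bigO(r_k^{2p-2})$, and both $r_k$ and $g_k$ are $\bigO(\rho^k)$ for every $\rho\in(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{rates:a} Let both hypotheses hold for $k\ge k_0$, and choose $A>0$ with $r_{k_0}\le A\rho^{k_0}$ and $CE\le(\rho^2-\eta)A^2$. If $k\ge k_0$ and $r_k\le A\rho^k$, then
\[
r_{k+1}^2\le(\eta A^2+CE)\rho^{2k}\le A^2\rho^{2k+2}.
\]
By induction, $r_k\le A\rho^k$ for all $k\ge k_0$. Since $p\le2$, inequality \eqref{eq:B} now gives $g_{k+1}=\bigO(\rho^{pk})$.

\ref{rates:b} By Fact~\ref{fact:growth} and \eqref{eq:B},
\[
c\,r_{k+1}^2\le g_{k+1}\le\frac{r_k^{p-1}}{\beta_{\min}}\,r_{k+1}+\eps_k.
\]
For $t,u,v\ge0$, the inequality $t^2\le ut+v$ implies $t\le u+\sqrt v$. This proves \eqref{eq:rec-sup}. Substituting the bound on $\eps_k$ gives $r_{k+1}\le Br_k^{p-1}$, and then $g_{k+1}\le(B/\beta_{\min}+M^2)\,r_k^{2p-2}$. The last claim follows because $Br_k^{p-2}\le\rho$ for all large $k$.
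\end{proof}

\begin{corollary}[\textbf{Outer-iteration complexity}]\label{cor:complexity}
Let $N(\epsilon)$ be the least $N$ such that $r_k\le\epsilon$ and $g_k\le\epsilon$ for all $k\ge N$. As $\epsilon\downarrow0$, we have $N(\epsilon)=\bigO(\log(\epsilon^{-1}))$ under the hypotheses of Theorem~\ref{thm:rates}\,\ref{rates:a}, and $N(\epsilon)=\bigO(\log\log(\epsilon^{-1}))$ under those of Theorem~\ref{thm:rates}\,\ref{rates:b}, including in each case the bound on $\eps_k$.
\end{corollary}
\begin{proof}
In the first case, $r_k$ and $g_k$ decay geometrically. In the second, $s_k:=B^{1/(p-2)}r_k$ satisfies $s_k\le\frac12$ and $s_{k+1}\le s_k^{p-1}$ from some index $k_0$ on. Hence $s_{k_0+j}\le2^{-(p-1)^j}$ for all $j\in\Nz$. Together with $g_{k+1}=\bigO(s_k)$, this gives the bound.
\end{proof}

\begin{remark}[\textbf{The statements of Kabgani, Lara, and Ahookhosh}]\label{rem:full}
Theorem~25 of \cite{KLA} has the conclusions of Theorem~\ref{thm:global}. It assumes bounded iterates, summable tolerances, local Lipschitz continuity, and the error bound \eqref{eq:eb} below, so it is a special case.

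Theorems~28 and~31 of \cite{KLA} assume $\gamma>0$, $x^k\to\xb$, and a recursion \cite[Assumption~26]{KLA}. For $p\le2$ the recursion is \eqref{eq:rec-lin}, and the tolerance rule is the same as ours. For $p>2$ the recursion is \eqref{eq:rec-sup} with unspecified constants, and the tolerance rule is $\sqrt{\eps_k}\le Mr_k^{p-1+\delta}$ with $\delta>0$, which implies ours once $r_k\le1$. The bound $g_k=\bigO(\rho^k)$ and the complexity for function values are stated there for $h$ Lipschitz near $\xb$. Both theorems are therefore contained in Theorem~\ref{thm:rates} and Corollary~\ref{cor:complexity}.
\end{remark}

\subsection{Validity of the linear recursion}\label{sec:linear}

It remains to ask when hypothesis \eqref{eq:rec-lin} holds. Part~\ref{ver:a} below is an inexact version of the argument in \cite[Proposition~15]{BLL}.

\begin{proposition}[\textbf{Two cases in which the recursion holds}]\label{prop:verify}
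\leavevmode
\begin{enumerate}
\item\label{ver:a} If $p=2$ and $\gamma>0$, then for every $\eta\in\bigl(\frac1{1+4c\beta_{\min}},1\bigr)$ there is $C>0$ such that the inequality in \eqref{eq:rec-lin} holds for all $k\in\Nz$.
\item\label{ver:b} Let $p>1$ and $x^k\to\xb$. Suppose that $\xb$ is a sharp minimizer, i.e., $h(x)-h^\star\ge m\norm{x-\xb}$ near $\xb$ for some $m>0$. Then $r_{k+1}\le2\eps_k/m$ for all large $k$, and \eqref{eq:rec-lin} holds for every $\eta\in(0,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{ver:a} Let $y=\lambda\xb+(1-\lambda)x^{k+1}$ with $\lambda\in(0,1)$. By \eqref{eq:qcx2} and Fact~\ref{fact:growth}, we have $h(y)-h^\star\le g_{k+1}-c\lambda(2-\lambda)r_{k+1}^2$. Moreover,
\[
\norm{y-x^k}^2-d_k^2=\lambda r_k^2-\lambda d_k^2-\lambda(1-\lambda)r_{k+1}^2.
\]
Insert both relations into \eqref{eq:step}, drop $-\lambda d_k^2$, and multiply by $2\beta_k/\lambda$. The bounds on $\beta_k$ give
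\[
\bigl(1-\lambda+2c\beta_{\min}(2-\lambda)\bigr)r_{k+1}^2\le r_k^2+\frac{2\beta_{\max}}{\lambda}\,\eps_k.
\]
Now fix $\lambda$ so small that the coefficient on the left is at least $1/\eta$.

\ref{ver:b} For large $k$ we have $mr_{k+1}\le g_{k+1}$ and $r_k^{p-1}\le m\beta_{\min}/2$. Then \eqref{eq:B} gives $mr_{k+1}\le\frac m2r_{k+1}+\eps_k$. Since eventually $r_{k+1}^2\le r_{k+1}$, the recursion holds with $C=2/m$.
\end{proof}

\begin{example}[\textbf{Sublinear convergence for $p<2$}]\label{ex:sublinear}
Let $p\in(1,2)$ and $h(x)=x^2/2$ on $\R$, which satisfies Definition~\ref{def:qcx} with $\kappa=\gamma=1$ and $\xb=0$. Take $\beta_k=1$, $\eps_k=0$, and any $x^0>0$. Then $r_{k+1}/r_k\to1$. Hence \eqref{eq:rec-lin} fails, and $r_k$ is not $\bigO(\rho^k)$ for any $\rho\in(0,1)$.
\end{example}
\begin{proof}
The optimality condition of the proximal step gives $0<x^{k+1}<x^k$ and $x^{k+1}=(x^k-x^{k+1})^{p-1}$. By Theorem~\ref{thm:global}, $x^k\to0$. Therefore $x^k/x^{k+1}=1+(x^{k+1})^{(2-p)/(p-1)}\to1$.
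\end{proof}

Thus the local linear rate for $p<2$ described in the introductions of \cite{ABKLY,KLA} needs a hypothesis beyond strong quasar-convexity. This does not affect \cite[Theorem~28]{KLA}, which assumes \eqref{eq:rec-lin}.

\section{Application to robust learning}\label{sec:application}

The feature-alignment and model-stitching objectives of \cite[Examples~8 and~11]{KLA} are shown there to be locally Lipschitz and strongly quasar-convex, under realizability and full-rank assumptions. In both models the loss of a small residual $z$ is at least $\norm z$, and the vector of all residuals is an injective linear function of $x-\xb$. Their minimizers are therefore sharp. For every $p>1$ and all summable tolerances, Theorem~\ref{thm:global} and Proposition~\ref{prop:verify}\,\ref{ver:b} give
\[
x^k\to\xb\qquad\text{and}\qquad\norm{x^{k+1}-\xb}=\bigO(\eps_k).
\]

\begin{remark}[\textbf{The residual error bound fails at sharp minima}]\label{rem:eb}
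Removing the error bound matters for these models. With $\partial^C$ denoting the Clarke subdifferential, \cite[Assumption~16]{KLA} asks for a constant $L$ such that
\begin{equation}\label{eq:eb}
\dist\bigl(0,\partial^CQ_{x,\beta}(y)\bigr)\le L\sqrt{Q_{x,\beta}(y)-\inf Q_{x,\beta}}
\end{equation}
for all $\beta\in[\beta_{\min},\beta_{\max}]$ and all $x,y$ in a compact set containing the iterates. Let $h$ be locally Lipschitz with a sharp minimizer $\xb$. At a point $y$ of differentiability, dividing \eqref{eq:qcx2} by $\lambda\downarrow0$ gives $\langle\nabla h(y),y-\xb\rangle\ge\kappa(h(y)-h^\star)$. By limits and convex combinations, the same inequality holds for every $v\in\partial^Ch(y)$ at every $y$. Hence $\norm v\ge\kappa m$ for $y\ne\xb$ near $\xb$. For $x=\xb$ and $y\to\xb$ with $y\neq\xb$, the left-hand side of \eqref{eq:eb} is thus at least $\kappa m-o(1)$, while the right-hand side tends to zero. So \eqref{eq:eb} can hold for a sequence converging to $\xb$ only if that sequence is eventually constant.
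\end{remark}

\section{Discussion}\label{sec:discussion}

The convergence theory of inexact HiPPA in \cite{KLA} reduces to the two inequalities of Lemma~\ref{lem:compare}. The first forces the objective gap to vanish. The second turns distance estimates into value estimates and, with quadratic growth, gives convergence of order $p-1$. Neither uses the inner product, so the results of Section~\ref{sec:conv} hold for any norm on $\R^n$.

The argument does use the fact that \eqref{eq:hippa} compares $x^{k+1}$ with the global infimum of a possibly nonconvex model. As in \cite{KLA}, the complexity bounds count outer iterations only, and the cost of meeting this condition is not addressed.

\appendix
\section{Further results: Convergence beyond bounded iterates}

For summable tolerances, the boundedness hypothesis of \cite[Theorem~25]{KLA} can be removed as well. The first paragraph of the proof is the standard descent argument, also used in \cite{KLA}.

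\begin{proposition}[\textbf{Convergence without boundedness}]\label{prop:unbounded}
If $\sum_k\eps_k<\infty$, then all conclusions of Theorem~\ref{thm:global} hold under Assumption~\ref{ass:basic} alone.
\end{proposition}
\begin{proof}
Taking $y=x^k$ in \eqref{eq:step} gives $g_{k+1}+d_k^p/(p\beta_{\max})\le g_k+\eps_k$. Hence $\sum_kd_k^p<\infty$. Moreover, $g_k+\sum_{j\ge k}\eps_j$ is nonincreasing, so $g_k$ converges to some $\ell\ge0$.

For $k>N$, H\"older's inequality gives $r_k\le r_N+k^{1-1/p}\bigl(\sum_{j\ge N}d_j^p\bigr)^{1/p}$. Since $N$ is arbitrary, $r_k^p=o(k^{p-1})$. Inequality \eqref{eq:A} with $\lambda=1/k$ now reads
\[
\frac{\kappa\ell+o(1)}{k}\le g_k-g_{k+1}+\eps_k.
\]
The right-hand side has bounded partial sums, so $\ell=0$. Cluster points are minimizers by lower semicontinuity.

Finally, let $X^\star=\{\xb\}$ and $t>0$. By compactness and lower semicontinuity, there is $m_t>0$ such that $h-h^\star\ge m_t$ on the sphere of radius $t$ about $\xb$. If $r_k\ge t$, the segment from $x^k$ to $\xb$ meets this sphere, and \eqref{eq:qcx2} gives $g_k\ge m_t$. Since $g_k\to0$, we have $r_k<t$ for all large $k$.
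\end{proof}

\begin{thebibliography}{10}

\bibitem{ABKLY}
M.~Ahookhosh, J.~M.~M. de Brito, A.~Kabgani, F.~Lara, and J.~Yuan,
\emph{Quasar-convex optimization: Fundamental properties and high-order proximal-point methods},
arXiv:2604.26735, 2026.

\bibitem{BLL}
J.~M.~M. de Brito, F.~Lara, and D.~Liu,
\emph{Extending linear convergence of the proximal point algorithm: The quasar-convex case},
arXiv:2509.04375, 2025 (version of April 2026).

\bibitem{BLY}
J.~M.~M. Brito, F.~Lara, and J.~Yuan,
\emph{Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm},
arXiv:2611.23997, 2026.

\bibitem{DN}
N.~Doikov and Y.~Nesterov,
\emph{Inexact tensor methods with dynamic accuracies},
in International Conference on Machine Learning, 2020; arXiv:2002.09403.

\bibitem{Ferris}
M.~C. Ferris,
\emph{Finite termination of the proximal point algorithm},
Mathematical Programming, 50 (1991), pp.~359--366.

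\bibitem{HSS}
O.~Hinder, A.~Sidford, and N.~Sohoni,
\emph{Near-optimal methods for minimizing star-convex functions and beyond},
in Conference on Learning Theory, PMLR 125, 2020, pp.~1894--1938.

\bibitem{KLA}
A.~Kabgani, F.~Lara, and M.~Ahookhosh,
\emph{Robust learning meets quasar-convex optimization: Inexact high-order proximal-point methods},
arXiv:2605.08474, 2026.

\bibitem{KB}
B.~W. Kort and D.~P. Bertsekas,
\emph{Combined primal--dual and penalty methods for convex programming},
SIAM Journal on Control and Optimization, 14 (1976), pp.~268--294.

\bibitem{NP}
Y.~Nesterov and B.~T. Polyak,
\emph{Cubic regularization of Newton method and its global performance},
Mathematical Programming, 108 (2006), pp.~177--205.

\bibitem{OBLP}
K.~A. Oikonomidis, A.~Bodard, E.~Laude, and P.~Patrinos,
\emph{Global convergence analysis of the power proximal point and augmented Lagrangian method},
arXiv:2312.12205, 2023.

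\end{thebibliography}

\end{document}
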